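# Sparse Random Equations with Gaussian Guarantees and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

With high probability, the kernel of an $m\times n$ Gaussian matrix avoids any fixed subset of the unit sphere of Gaussian width at most $(1-\varepsilon)\sqrt m$ [Gor88]. In particular, for $m=n/2$ it is a Euclidean section of $\ell_1^n$ with constant distortion. Sparse matrices have appeared to be much weaker. With $s$ nonzero entries per row, the best known distortion is $n^{O(1/\log s)}$, and random sparse biregular matrices do no better.

We show that this tradeoff is not inherent. For fixed $\varepsilon$ and $m/n$, we construct a random integer matrix with $\exp(O(\sqrt{\log n\log\log n}))$ nonzero entries in each row and column that satisfies Gordon's theorem for every set, with the sharp constant. The sparsity remains $n^{o(1)}$ whenever $\varepsilon m=n^{1-o(1)}$. This gives Euclidean sections of optimal distortion defined by $n^{o(1)}$-sparse equations. For $k=n^{1-o(1)}$, it also gives uniform $\ell_2/\ell_1$ recovery of $k$-sparse signals with the optimal order of measurements and $n^{o(1)}$ update time.

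In the other direction, integer equations with boundedly many bounded coefficients cannot give constant distortion in proportional dimension. Whether polylogarithmic sparsity suffices remains open.

## 1 Introduction

Many subspaces used in convex geometry, coding and signal recovery are obtained by imposing random linear equations. The basic example is a Euclidean section of $\ell_1^n$. The *distortion* of a subspace $V\subseteq\mathbb R^n$ is

$$\Delta(V):=\sup_{x\in V\setminus\{0\}}\frac{\sqrt n\,\|x\|_2}{\|x\|_1}.$$

The solution space of $n/2$ random equations has constant distortion [Kas77, GG84]; see also [FLM77]. Such a subspace is the real analogue of a good error-correcting code.

Gordon's escape theorem contains this fact and many others. For a subset $T$ of the unit sphere $\mathcal S^{n-1}$, let $w(T):=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector.

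**Theorem 1.1** ([Gor88]). *Let $G$ be an $m\times n$ standard Gaussian matrix, and suppose that $\varepsilon^2m\ge4$. If $w(T)\le(1-\varepsilon)\sqrt m$, then $\ker G\cap T=\emptyset$ with probability at least $1-e^{-\varepsilon^2m/8}$.*

The constant in front of $\sqrt m$ is optimal for any distribution of matrices. Indeed, the unit sphere of an $(m+1)$-dimensional subspace has width at most $\sqrt{m+1}$ and meets every kernel.

Gaussian matrices are expensive to use, and there are two standard ways to make a matrix cheaper. The first is to make it *fast*. Improving on [CN22], Feng and Indyk [FI] recently gave a $(1+\varepsilon)$-distortion embedding of $\ell_2^n$ into $\ell_1^{O(n/\varepsilon^2)}$ that runs in near-linear time. Thus speed costs only a constant factor in the dimension.

The second is to make it *sparse*, so that each equation reads few coordinates and each coordinate affects few equations. Over finite fields, low-density parity-check codes approach the distance of random linear codes [Gal63]. Guruswami, Lee and Wigderson [GLW08] asked for a real counterpart: can a subspace of dimension $\Omega(n)$ and distortion $O(1)$ be defined by sparse equations, ideally of constant or polylogarithmic size? (See also [GMM22, Question 1].)

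With $s$ nonzero entries per equation, the constructions of [GLW08] and of Indyk and Szarek [IS10] have distortion $n^{O(1/\log s)}$. They therefore need $s=n^{\Omega(1)}$ for constant distortion. Guruswami, Manohar and Mosheiff [GMM22] proved a matching lower bound for random signed biregular matrices, and suggested it as evidence that the tradeoff is inherent to sparse constructions. Constant sparsity does suffice when $\ell_2$ is replaced by $\ell_p$ with $p<2$ [Kar11, GMM22].

**Our results.** We show that subpolynomial sparsity is enough for constant distortion, and even for Gordon's theorem. Call the largest $\ell_1$ norm of a row or column of a matrix its *weight*. For an integer matrix, the weight bounds both the size of the entries and the number of nonzero entries in each row and column.

**Theorem 1.2.** *Fix $\varepsilon\in(0,1/2)$ and $\eta\in(0,1)$. For all large $n$ and $\eta n\le m\le n$, there is a random matrix $W\in\mathbb Z^{m\times n}$ of weight at most*

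$$\exp\big(O_{\varepsilon,\eta}(\sqrt{\log n\,\log\log n})\big)$$

*with the following property. For every $T\subseteq\mathcal S^{n-1}$ with $w(T)\le(1-\varepsilon)\sqrt m$, we have $\ker W\cap T=\emptyset$ with probability at least $1-2e^{-\varepsilon^2m/8}$.*

The distribution of $W$ does not depend on $T$. The full statement, Theorem 4.1, allows $m/n$ and $\varepsilon$ to tend to zero, and it bounds $\|Wx\|_2$ from below on $T$. Table 1 shows the consequence for Euclidean sections.

| Nonzero entries per equation | Distortion | References |
|---|---|---|
| $n$ | $O(1)$ | [Kas77, FLM77, GG84] |
| $s$ | $n^{O(1/\log s)}$ | [GLW08, IS10] |
| $s$, random signed biregular matrix | at least $n^{\Omega(1/\log s)}$ | [GMM22] |
| $\exp(O(\sqrt{\log n\log\log n}))$ | $O(1)$ | This paper |

Table 1: Subspaces of $\mathbb R^n$ whose dimension is a fixed fraction of $n$. At the sparsity of the last row, the earlier upper bound on the distortion is $\exp(O(\sqrt{\log n/\log\log n}))$.

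We complement the construction with two lower bounds, proved in Appendix A.

**Theorem 1.3.** *Let $W$ have $n$ columns, with $\dim\ker W\ge\rho n$ and $\Delta(\ker W)\le\Delta$, where $\rho\in(0,1)$. Let $s\ge1$.*

1. *If $W$ is an integer matrix whose rows have $\ell_1$ norm at most $s$, then $\ln n\le(2s/\rho)^{O(\Delta^2/\rho)}$.*
2. *Suppose that $W$ has at most $s$ nonzero entries in each row and column, and that its nonzero singular values are within a factor $\kappa$ of each other. Then $s\ge n^{c}$ for all $n\ge n_0$, where $c>0$ and $n_0$ depend only on $\rho,\Delta,\kappa$.*

By the first part, integer equations of bounded $\ell_1$ norm force distortion $\Omega(\sqrt{\log\log n})$ in proportional dimension. So the constant-sparsity version of the question has a negative answer for all $\{0,\pm1\}$ matrices, random or not. By the second part, the matrix in Theorem 1.2 cannot have bounded condition number.

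**Applications.** Section 5 gives three consequences.

- For $m=n^{1-o(1)}$, a system of $m$ equations of weight $n^{o(1)}$ attains the optimal distortion $O(\sqrt{(n/m)\log(en/m)})$.
- In the same range of $m$, such equations recover all sparse vectors and all low-rank matrices from the optimal order of measurements.
- The fast map of [FI] can be extended by a few coordinates so that its image is defined by sparse equations. For fixed $\varepsilon$, a single embedding then has distortion $1+\varepsilon$, dimension $O(n/\varepsilon^2)$, running time $O(n\log n)$ and $n^{o(1)}$-sparse equations.

### 1.1 Our techniques

It helps to see first why the usual sparse matrices fail. If $W$ is well conditioned, the projection onto $\ker W$ is close to a low-degree polynomial in $W^\top W$. The projection of a typical coordinate vector is then close to a sparse vector, so the distortion is large. We therefore need sparse equations whose *span* contains dense vectors that arise only through heavy cancellation.

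Our starting point is the structure of the map in [FI]. It applies one Hadamard transform $H$, and every later step acts on blocks of polylogarithmic size. Thus $H$ is the only operation that has to be made sparse.

Write $H=U_1\cdots U_k$, where $U_i$ is a small Hadamard transform acting on the $i$-th tensor factor. The $U_i$ are commuting reflections. The sparse matrix $X=\sum_i(I-U_i)/2$ counts how many of them act as $-1$, and $H=(-1)^X$. The eigenvalues of $X$ are binomially distributed, so a window of $O(\sqrt k)$ integers accounts for almost the whole space.

This gives two polynomials in $X$ of degree $O(\sqrt k)$. One interpolates $(-1)^j$ on the window, and so agrees with $H$ on a subspace of small codimension. The other vanishes exactly on the window, and so supplies sparse equations *for that subspace*. After imposing these few equations, we may replace $H$ by a sparse matrix.

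The closest earlier idea is the theorem of Alman and Williams [AW17] that the Hadamard matrix is the sum of a sparse matrix and a low-rank matrix; see [Alm21] for general Kronecker products. Their proof also interpolates parity on a window of typical values. A decomposition of this kind does not by itself suffice here, since the equations that remove the low-rank term could be dense. Making both terms polynomials in the same sparse matrix solves this problem.

To obtain the sharp constant, we apply Gordon's comparison inequality block by block. This works for every set $T$ because the flattening step of [FI] holds for all vectors simultaneously.

**Future directions.** We do not settle the polylogarithmic case of the question of [GLW08], or the constant case with arbitrary real coefficients. For integer matrices, the least weight that allows a sufficiently large constant distortion in dimension $n/2$ now lies between $(\log n)^{\Omega(1)}$ and $\exp(O(\sqrt{\log n\log\log n}))$. Our construction is randomized, and its sparsity bound becomes polynomial when $m=n^{1-\Omega(1)}$. It would be interesting to remove either limitation.

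## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, and $x_A$ for the restriction of a vector to a set $A$ of coordinates. The Euclidean operator norm and the Frobenius norm are $\|M\|$ and $\|M\|_F$. The weight of $M$ is $\operatorname{wt}(M)$. It is subadditive and submultiplicative, and $\|M\|\le\operatorname{wt}(M)$.

For $N$ a power of two, $H=H_N$ is the normalized Hadamard matrix, that is, the tensor power of $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ of order $N$. For $N\ge2$ it is symmetric, orthogonal and has trace zero. A *coordinate embedding* $J:\mathbb R^n\to\mathbb R^N$ writes its input in $n$ fixed positions and puts zeros elsewhere.

Our sparsity bounds use the function

$$\Lambda(\mu,D):=\sqrt{\mu D\,\ln(e+D/\mu)}.$$

It is increasing in both arguments, and $\Lambda(c\mu,cD)=c\Lambda(\mu,D)$ for $c>0$.

We rely on three known results. The first follows from the restricted isometry property of subsampled Hadamard matrices.

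**Lemma 2.1** ([RV08]; see [FI, Section 3 and Appendix A]). *There is an absolute constant $c_0>0$ such that the following holds. If $N\ge2n$ is a power of two, then some coordinate embedding $J:\mathbb R^n\to\mathbb R^N$ satisfies*

$$\|(HJx)_A\|_2^2\le\frac{2n}{N}\|x\|_2^2\qquad\text{for all }x\in\mathbb R^n\text{ and }|A|\le c_0n/\ln^5N.$$

**Lemma 2.2** ([BSS12]). *If vectors $a_1,\dots,a_p$ span a space of dimension $r$, then there are numbers $c_i\ge0$, at most $4r$ of them nonzero, such that*

$$\sum_ia_ia_i^\top\preceq\sum_ic_ia_ia_i^\top\preceq9\sum_ia_ia_i^\top.$$

**Lemma 2.3** ([Gor85]). *Let $(\xi_{x,y})$ and $(\zeta_{x,y})$ be finite centered Gaussian arrays. Suppose that $\mathbb E\,\xi_{x,y}\xi_{x',y'}\ge\mathbb E\,\zeta_{x,y}\zeta_{x',y'}$ for all indices, with equality whenever $x=x'$. Then*

$$\mathbb E\min_x\max_y\xi_{x,y}\ge\mathbb E\min_x\max_y\zeta_{x,y}.$$

We also use standard concentration inequalities [BLM13]. A $1$-Lipschitz function $\Psi$ of a standard Gaussian vector satisfies $\operatorname{Var}\Psi\le1$ and $\mathbb P[\Psi\le\mathbb E\Psi-t]\le e^{-t^2/2}$. In particular, $\mathbb E\|g\|_2\ge\sqrt h-1$ for a standard Gaussian $g\in\mathbb R^h$. Hoeffding's bound on the moment generating function holds for sampling without replacement as well as for independent sampling [Hoe63].

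## 3 Sparse Equations for the Hadamard Transform

In this section we find a sparse matrix that equals a multiple of $H$ on the solution space of a small number of sparse equations.

**Lemma 3.1.** *Let $N=4^D$ with $D\ge1$, and let $\mu\ge1$. There are an integer $\sigma\ge1$, an integer $N\times N$ matrix $S$, and an integer matrix $R$ with $N$ columns and at most $8e^{-\mu}N$ rows, such that*

$$\|Sv-\sigma Hv\|_2\le\|Rv\|_2\qquad\text{for all }v\in\mathbb R^N.\tag{1}$$

*Both $S$ and $R$ have weight at most $\exp(O(\Lambda(\mu,D)))$.*

*Proof.* If $\mu>D$, take $\sigma=2^D$ and $S=\sigma H$, and let $R$ have no rows. Then $\operatorname{wt}(S)=4^D$ and $\Lambda(\mu,D)\ge D$. From now on assume that $\mu\le D$.

**A sparse matrix with few typical eigenvalues.** Set

$$\tau:=\lceil\ln(e+D/\mu)\rceil,\qquad k:=\lceil D/\tau\rceil.$$

Then $k\le D\le k\tau\le3D$. Write $D=D_1+\dots+D_k$ with $1\le D_i\le\tau$, and identify $\mathbb R^N$ with $\bigotimes_i\mathbb R^{4^{D_i}}$. Let $U_i$ act as $H_{4^{D_i}}$ on the $i$-th factor and as the identity on the others. Define

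$$P_i:=\frac{I-U_i}2,\qquad X:=P_1+\dots+P_k.$$

Each small Hadamard matrix has the eigenvalues $1$ and $-1$ with equal multiplicities. Hence the $P_i$ are commuting orthogonal projections, and each of their $2^k$ joint eigenspaces has dimension $N/2^k$. It follows that, for $0\le j\le k$, the space $V_j:=\ker(X-jI)$ has dimension $N2^{-k}\binom kj$. The matrix $H=U_1\cdots U_k$ acts on $V_j$ as $(-1)^j$.

Let $\{a,\dots,a+r-1\}$ be the set of integers $j\in[0,k]$ with $|j-k/2|\le\sqrt{k\mu/2}$. We call it the *window*. It is nonempty, and $r\le3\sqrt{k\mu}$. Let $\Pi$ be the orthogonal projection onto the sum of the $V_j$ with $j$ outside the window. By Hoeffding's inequality,

$$\operatorname{rank}\Pi\le2e^{-\mu}N.\tag{2}$$

**Two polynomials in $X$.** For $0\le u\le r$, let

$$Y_u:=\binom{X-aI}{u}=\frac1{u!}\prod_{i=0}^{u-1}\big(X-(a+i)I\big).$$

This symmetric matrix acts on $V_j$ as the integer $\binom{j-a}u$. Set

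$$\sigma:=2^{(\tau+1)r},\qquad S:=(-1)^a\sigma\sum_{u=0}^{r-1}(-2)^uY_u.$$

For $j$ in the window, the binomial theorem shows that $S$ acts on $V_j$ as $(-1)^a\sigma(1-2)^{j-a}=(-1)^j\sigma$. Also, $\binom{j-a}r$ is zero for $j$ in the window and is a nonzero integer otherwise. Therefore

$$S-\sigma H=(S-\sigma H)\Pi,\qquad\operatorname{rank}Y_r=\operatorname{rank}\Pi,\qquad Y_r^2\succeq\Pi.\tag{3}$$

**Bounding the weights.** On each joint eigenspace, $\sum_{|A|=t}\prod_{i\in A}P_i$ acts as $\binom Xt$. Vandermonde's identity thus gives

$$Y_u=\sum_{t=0}^u\binom{-a}{u-t}\sum_{A\subseteq[k],\,|A|=t}\ \prod_{i\in A}P_i.$$

Each row and column of $U_i$ has $4^{D_i}$ nonzero entries, all equal to $\pm2^{-D_i}$. So $2^{\tau+1}P_i$ is an integer matrix of weight at most $2\cdot4^\tau$. Consequently, for $|A|\le r$, the matrix $\sigma\prod_{i\in A}P_i$ is integral and has weight at most $(2\cdot4^\tau)^r$.

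Since $|\binom{-a}{u-t}|\le\binom{k+r}{u-t}$, the matrix $\sigma Y_u$ is integral and

$$\operatorname{wt}(\sigma Y_u)\le(2\cdot4^\tau)^r\binom{2k+r}u\le(2\cdot4^\tau)^r\Big(e+\frac{2ek}r\Big)^r=:s_1.$$

Hence $S$ is integral and $\operatorname{wt}(S)\le2^rs_1=:s_2$. Note that $\sigma\le s_1$. The function $r\mapsto r\ln(e+2ek/r)$ is increasing. Using $r\le3\sqrt{k\mu}$, $k\le D$ and $k\tau\le3D$, we get

$$\ln s_2=O\big(\tau\sqrt{k\mu}\big)=O\big(\sqrt{\mu D\tau}\big)=O(\Lambda(\mu,D)).$$

**Selecting few equations.** If $\Pi=0$, we are done by (3). Otherwise, apply Lemma 2.2 to the nonzero rows $a_i$ of $\sigma Y_r$, and let $R_0$ consist of those with $c_i>0$. By (2) and (3), there are at most $8e^{-\mu}N$ of them.

We have $\Pi\preceq\sum_ia_ia_i^\top=\sigma^2Y_r^2\preceq s_1^2I$. Each $a_i$ is a nonzero integer vector, so $c_i\le c_i\|a_i\|_2^2\le9s_1^2$. It follows that

$$\|\Pi v\|_2^2\le\sum_ic_i\langle a_i,v\rangle^2\le9s_1^2\|R_0v\|_2^2.$$

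Together with (3), this gives

$$\|Sv-\sigma Hv\|_2\le2s_2\|\Pi v\|_2\le6s_1s_2\|R_0v\|_2.$$

The matrix $R:=\lceil6s_1s_2\rceil R_0$ satisfies (1) and has weight $O(s_2^3)$. $\square$

## 4 The Escape Theorem

We now prove the main result. Theorem 1.2 is the case in which $\lambda$ is bounded.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds. Let $m\le n$ and $\varepsilon\in(0,1/2)$ satisfy $\varepsilon^2m\ge C$, and put $\lambda:=\ln\frac n{\varepsilon m}$. There is a random matrix $W\in\mathbb Z^{m\times n}$ that always satisfies*

$$\operatorname{wt}(W)\le\exp\left(C\sqrt{\lambda\,\ln n\,\ln\Big(e+\frac{\ln n}\lambda\Big)}\right),$$

*and such that, for every $T\subseteq\mathcal S^{n-1}$ with $w(T)\le(1-\varepsilon)\sqrt m$,*

$$\mathbb P\Big[\inf_{x\in T}\|Wx\|_2\ge1\Big]\ge1-2e^{-\varepsilon^2m/8}.$$

*In particular, the weight is $n^{o(1)}$ whenever $\varepsilon m=n^{1-o(1)}$.*

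### 4.1 Construction

Let $\alpha:=\varepsilon/20$. We use the following parameters:

- $N$, the least power of $4$ with $N\ge2n/\alpha$;
- $\ell:=\lfloor c_0n/\ln^5N\rfloor$, the set size in Lemma 2.1;
- $d:=\lceil\alpha^{-2}\ln(2N)\rceil$, the number of copies of each coordinate;
- $b$, the largest power of two not exceeding $\min(\ell,\alpha^2m)$, the number of blocks;
- $\beta:=dN/b$, the size of a block;
- $h:=\lfloor(1-\alpha)m/b\rfloor$, the number of equations per block.

If $C$ is large enough, the assumption $\varepsilon^2m\ge C$ ensures that $N\le n^2$, that $1\le\ell\le N$, and that $b$ and $h$ are positive integers. Fix $J$ as in Lemma 2.1.

Call a map $\pi:[N]\to[b]$ *balanced* if each value has $N/b$ preimages. Balanced maps $\pi_1,\dots,\pi_d$ define a copying matrix $E:\mathbb R^N\to(\mathbb R^\beta)^b$. The $j$-th block of $Ev$ lists $v_i$ once for each pair $(t,i)$ with $\pi_t(i)=j$. Thus $\operatorname{wt}(E)=d$, and

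$$z(x)=(z_1(x),\dots,z_b(x)):=d^{-1/2}EHJx$$

is a linear isometry.

The next claim is the flattening step of [FI, Claim 4.4], which builds on [Ind07]. We include a proof for our parameters.

**Claim 4.2.** *The balanced maps can be chosen so that $\sum_{j=1}^b\|z_j(x)\|_2\ge(1-2\alpha)\sqrt b$ for all $x\in\mathcal S^{n-1}$.*

*Proof.* Choose the maps independently and uniformly. For $B\subseteq[b]$, let $\phi_B(i):=\frac1d|\{t:\pi_t(i)\in B\}|$. For a fixed $A\subseteq[N]$ of size $\ell$, Hoeffding's inequality gives

$$\mathbb P\Big[\frac1\ell\sum_{i\in A}\phi_B(i)>\frac{|B|}b+\alpha\Big]\le e^{-2\alpha^2\ell d}\le(2N)^{-2\ell}.$$

There are at most $N^\ell2^b\le(2N)^\ell$ pairs $(A,B)$. Fix maps for which none of these events occurs.

Let $x\in\mathcal S^{n-1}$, $v:=HJx$ and $p_j:=\|z_j(x)\|_2^2$. Given $B$, let $A$ consist of $\ell$ indices with the largest values of $\phi_B$. Then $\phi_B\le|B|/b+\alpha$ outside $A$, while $\|v_A\|_2^2\le2n/N\le\alpha$. Hence

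$$\sum_{j\in B}p_j=\sum_{i=1}^Nv_i^2\phi_B(i)\le\frac{|B|}b+2\alpha.$$

Taking $B=\{j:p_j>1/b\}$ shows that $\sum_j\min(p_j,1/b)\ge1-2\alpha$. The claim follows because $\sqrt{p_j}\ge\sqrt b\,\min(p_j,1/b)$. $\square$

Fix such maps. Let $G_1,\dots,G_b$ be independent $h\times\beta$ standard Gaussian matrices. Let $\mathcal A$ be the event that all their entries have absolute value at most $M:=\sqrt{2\ln(4mdN)}$. There are $hdN\le mdN$ entries, so $\mathbb P[\mathcal A]\ge1/2$. We sample the $G_j$ conditioned on $\mathcal A$.

Put $q:=\lceil\sqrt\beta/\alpha\rceil$. Obtain $\Gamma_j$ by rounding each entry of $qG_j$ to a nearest integer, and let $\Gamma$ be the block diagonal matrix with blocks $\Gamma_1,\dots,\Gamma_b$.

Finally, take $\sigma,S,R$ from Lemma 3.1 with $\mu:=\ln\frac{8N}{\alpha m}$, and define

$$W:=\begin{pmatrix}\Gamma ESJ\\ \operatorname{wt}(\Gamma E)\cdot RJ\end{pmatrix}.$$

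The upper part has $bh\le(1-\alpha)m$ rows, and the lower part has at most $\alpha m$. We add zero rows to reach exactly $m$.

**Claim 4.3.** *The matrix $W$ is integral, and $\operatorname{wt}(W)\le\exp(O(\Lambda(\lambda,\ln n)))$.*

*Proof.* All factors in the definition of $W$ are integral. Both $1/\varepsilon$ and $n/m$ are at most $e^\lambda$. Also, $N\le8n/\alpha$ and $b\ge\frac12\min(\ell,\alpha^2m)$. So each of $d,h,\beta,q,M$ is at most a fixed polynomial in $e^\lambda\ln n$. The same is then true of

$$\operatorname{wt}(\Gamma E)\le d\max(h,\beta)(qM+1).$$

Since $\ln2\le\lambda\le\ln n$, we have $\lambda+\ln\ln n=O(\Lambda(\lambda,\ln n))$. Finally, $\mu=O(\lambda)$ and $\log_4N=O(\ln n)$, so Lemma 3.1 bounds the weights of $S$ and $R$ by $\exp(O(\Lambda(\lambda,\ln n)))$. $\square$

### 4.2 Analysis

*Proof (of Theorem 4.1).* Fix $T$, which we may assume to be nonempty and closed. We first prove a lower bound for the Gaussian blocks, without conditioning or rounding. We then transfer it to $W$.

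**Comparing Gaussian processes.** Define

$$\Psi:=\min_{x\in T}\sum_{j=1}^b\|G_jz_j(x)\|_2.$$

**Claim 4.4.** *For unconditioned Gaussian matrices $G_j$, we have $\mathbb E\Psi\ge(1-2\alpha)\sqrt{bh}-3\sqrt b-w(T)$.*

*Proof.* Let $\gamma\in\mathbb R^b$, $g_1,\dots,g_b\in\mathbb R^h$ and $g\in\mathbb R^{dN}$ be further independent standard Gaussian vectors. For $x\in T$ and $y=(y_1,\dots,y_b)\in(\mathcal S^{h-1})^b$, put

$$\xi_{x,y}:=\sum_j\langle y_j,G_jz_j(x)\rangle+\sum_j\gamma_j\|z_j(x)\|_2,$$

$$\zeta_{x,y}:=\sum_j\|z_j(x)\|_2\langle g_j,y_j\rangle-\langle g,z(x)\rangle.$$

Writing $z_j=z_j(x)$ and $z'_j=z_j(x')$, we compute

$$\mathbb E\,\xi_{x,y}\xi_{x',y'}-\mathbb E\,\zeta_{x,y}\zeta_{x',y'}=\sum_j\big(\|z_j\|_2\|z'_j\|_2-\langle z_j,z'_j\rangle\big)\big(1-\langle y_j,y'_j\rangle\big).$$

This is nonnegative, and it vanishes when $x=x'$. Apply Lemma 2.3 on finite nets of the two compact index sets, and let the mesh tend to zero. By dominated convergence,

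$$\mathbb E\min_x\max_y\xi_{x,y}\ge\mathbb E\min_x\max_y\zeta_{x,y}.\tag{4}$$

Since $\sum_j\|z_j(x)\|_2^2=1$, the left side of (4) is at most $\mathbb E\Psi+\mathbb E\|\gamma\|_2\le\mathbb E\Psi+\sqrt b$.

For the right side, let $\nu:=\mathbb E\|g_1\|_2\ge\sqrt h-1$. Claim 4.2 and the Cauchy–Schwarz inequality show that, for every $x\in T$,

$$\begin{aligned}\max_y\zeta_{x,y}&=\sum_j\|z_j(x)\|_2\|g_j\|_2-\langle g,z(x)\rangle\\&\ge(1-2\alpha)\nu\sqrt b-\Big(\sum_j(\|g_j\|_2-\nu)^2\Big)^{1/2}-\max_{x'\in T}\langle g,z(x')\rangle.\end{aligned}$$

The middle term has expectation at most $\sqrt b$, because $\operatorname{Var}\|g_j\|_2\le1$. The last term has expectation $w(T)$, because $z$ is a linear isometry. Substituting these bounds into (4) proves the claim. $\square$

Our parameters satisfy $\sqrt b\le\alpha\sqrt m$ and $bh\ge(1-\alpha)m-b\ge(1-2\alpha)m$. Since $w(T)\le(1-20\alpha)\sqrt m$, Claim 4.4 gives

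$$\mathbb E\Psi\ge\big((1-4\alpha)-3\alpha-(1-20\alpha)\big)\sqrt m=13\alpha\sqrt m.$$

The function $\Psi$ is $1$-Lipschitz in the entries of the $G_j$, since

$$\sum_j\|(G_j-G'_j)z_j(x)\|_2\le\Big(\sum_j\|G_j-G'_j\|_F^2\Big)^{1/2}.$$

Therefore $\mathbb P[\Psi<3\alpha\sqrt m]\le e^{-50\alpha^2m}=e^{-\varepsilon^2m/8}$. Conditioning on $\mathcal A$ at most doubles this probability.

**Passing to the sparse matrix.** Suppose that $\Psi\ge3\alpha\sqrt m$, and let $x\in T$. The rounding error satisfies $\|\Gamma_j/q-G_j\|\le\sqrt{h\beta}/q\le\alpha\sqrt h$. Hence

$$\frac1q\sum_j\|\Gamma_jz_j(x)\|_2\ge\Psi-\alpha\sqrt{hb}\ge2\alpha\sqrt m.$$

By Cauchy–Schwarz and $b\le\alpha^2m$, we get $\|\Gamma z(x)\|_2\ge2q\alpha\sqrt{m/b}\ge2$. Now use $\sigma,d\ge1$ and apply (1) to $v=Jx$:

$$\begin{aligned}2\le\|\Gamma E\,\sigma HJx\|_2&\le\|\Gamma ESJx\|_2+\|\Gamma E\|\,\|(S-\sigma H)Jx\|_2\\&\le\|\Gamma ESJx\|_2+\operatorname{wt}(\Gamma E)\,\|RJx\|_2\\&\le\sqrt2\,\|Wx\|_2.\end{aligned}$$

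Thus $\|Wx\|_2\ge1$ for all $x\in T$. Together with Claim 4.3, this proves the theorem. $\square$

## 5 Applications

The first two applications follow by choosing $T$ in Theorem 4.1, using the same deductions as for Gaussian matrices. In Corollaries 5.1–5.3, $W$ is the matrix of that theorem with $\varepsilon=1/4$, and $16C\le m\le n$. Its weight is $n^{o(1)}$ when $m=n^{1-o(1)}$, and $\exp(O(\sqrt{\log n\log\log n}))$ when $m=\Omega(n)$.

### 5.1 Euclidean Sections

**Corollary 5.1.** *With probability at least $1-2e^{-m/128}$, the subspace $\ker W$, which has dimension at least $n-m$, satisfies*

$$\Delta(\ker W)=O\left(\sqrt{\frac nm\,\ln\frac{en}m}\right).$$

Up to the constant, no subspace of dimension $n-m$ does better, as long as this bound is below the trivial bound $\sqrt n$ [GG84].

*Proof.* For $1\le k\le n$, the set $T_k:=\{x\in\mathcal S^{n-1}:\|x\|_1\le\sqrt k\}$ has width $O(\sqrt{k\ln(en/k)})$ [PV13]. Take $k:=cm/\ln(en/m)$ for a small absolute constant $c$. Then $k\ln(en/k)\le cm(2+\ln(1/c))$, so $w(T_k)\le\frac34\sqrt m$. If $k<1$, then $T_k$ is empty.

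In either case, Theorem 4.1 shows that $\ker W$ misses $T_k$ with the stated probability. This means that $\|x\|_1\ge\sqrt k\,\|x\|_2$ for all $x\in\ker W$. $\square$

### 5.2 Recovery from Sparse Measurements

When one coordinate of $x$ changes, the sketch $Wx$ can be updated with $O(\operatorname{wt}(W))$ arithmetic operations. Sparse matrices built from expanders are known to give the uniform $\ell_1/\ell_1$ recovery guarantee [BGI+08]. The $\ell_2/\ell_1$ guarantee is usually derived from the restricted isometry property. With the optimal number of rows and $k\le n/\operatorname{polylog}n$, that property forces some column to have $\Omega(k\log(n/k))$ nonzero entries [NN13]. The next corollary shows that, for $k=n^{1-o(1)}$, the guarantee itself needs far fewer.

**Corollary 5.2.** *Let $1\le k\le n$ be an integer with $m\ge C'k\ln(en/k)$, for a large absolute constant $C'$. With probability at least $1-2e^{-m/128}$, the following holds for all $x\in\mathbb R^n$. Every minimizer $\hat x$ of $\|\hat x\|_1$ subject to $W\hat x=Wx$ satisfies*

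$$\|\hat x-x\|_2\le\frac1{\sqrt k}\min_{|A|=k}\|x_{[n]\setminus A}\|_1.$$

*Proof.* We follow [KT07]. By Corollary 5.1, every $u\in\ker W$ satisfies $\|u\|_2\le\|u\|_1/(4\sqrt k)$. Let $u:=\hat x-x$, let $|A|=k$, and put $t:=\|x_{[n]\setminus A}\|_1$.

The inequality $\|\hat x\|_1\le\|x\|_1$ gives $\|u\|_1\le2\|u_A\|_1+2t$. Also, $\|u_A\|_1\le\sqrt k\,\|u\|_2\le\|u\|_1/4$. Hence $\|u\|_1\le4t$, and so $\|u\|_2\le t/\sqrt k$. $\square$

For low-rank matrices, let $n=p^2$ and identify $\mathbb R^n$ with the space of $p\times p$ matrices. Write $\|\cdot\|_*$ for the nuclear norm.

**Corollary 5.3.** *If $m\ge29rp$, then with probability at least $1-2e^{-m/128}$, every matrix $Z$ of rank at most $r$ is the unique minimizer of $\|\hat Z\|_*$ subject to $W\hat Z=WZ$.*

*Proof.* Let $T:=\{U:\|U\|_F=1,\ \|U\|_*\le\frac38\sqrt{m/p}\}$. A $p\times p$ standard Gaussian matrix has expected operator norm at most $2\sqrt p$, so $w(T)\le\frac34\sqrt m$.

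Suppose that $\ker W$ misses $T$. Then the $r$ largest singular values of any nonzero $U\in\ker W$ sum to at most

$$\sqrt r\,\|U\|_F\le\tfrac83\sqrt{rp/m}\,\|U\|_*<\tfrac12\|U\|_*.$$

This is the null space criterion for recovering all matrices of rank at most $r$ [FR13, Section 4.6]. $\square$

For $r=p^{1-o(1)}$, each measurement reads only $p^{o(1)}$ entries, and no incoherence assumption on $Z$ is needed.

The sharp constant matters when recovering a fixed signal $x$ by minimizing a convex function. Let $T$ be the set of unit vectors in the descent cone at $x$. Theorem 4.1 gives exact recovery once $m\ge w(T)^2/(1-\varepsilon)^2$, and the phase transition for Gaussian matrices lies at $w(T)^2$ [ALMT14]. Our guarantee under measurement noise is weaker than the Gaussian one: we bound the ratio $\|W\|/\inf_{u\in T}\|Wu\|_2$ only by $\operatorname{wt}(W)$.

### 5.3 Fast $\ell_2$ to $\ell_1$ Embedding

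Finally, we show that sparse equations are compatible with distortion $1+\varepsilon$ and a fast encoder. We use the following result, including the form of its map.

**Theorem 5.4** ([FI, Theorem 4.1 and Section 4.1]). *Fix a Lipschitz function $f:\mathbb R\to\mathbb R$, and let $\varepsilon\in(0,1/2)$. There is a random linear map $F_0:\mathbb R^n\to\mathbb R^{m_0}$, with $m_0=\Theta(n/\varepsilon^2)$, that with constant probability satisfies*

$$\sup_{\|x\|_2\le1}\Big|\frac1{m_0}\sum_{i=1}^{m_0}f((F_0x)_i)-\mathbb E_{g\sim\mathcal N(0,\|x\|_2^2)}f(g)\Big|=O(\varepsilon).\tag{5}$$

*It can be applied in time $O(\frac n\varepsilon\log\frac n\varepsilon+n\operatorname{poly}(\frac{\log\log n}\varepsilon))$. It has the form $F_0=AH_NJ$, where $N=O(n/\varepsilon)$, $J$ is a coordinate embedding, and each row of $A$ has at most $\operatorname{poly}(\frac{\log n}\varepsilon)$ nonzero entries.*

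**Corollary 5.5.** *Let $n\ge16$ and $1/n\le\varepsilon<1/2$. By appending $O(n/\varepsilon)$ coordinates to $F_0$, one obtains a linear map $F$ that satisfies (5), with the average taken over all its coordinates, and has the same asymptotic dimension and running time. The image of $F$ is the solution space of a system of real linear equations, each involving at most*

$$\exp\big(O(\sqrt{\log n}\,(\log\log n)^{3/2})\big)\cdot\operatorname{poly}(1/\varepsilon)$$

*coordinates.*

For $f(t)=|t|$, a multiple of $F$ embeds $\ell_2^n$ into $\ell_1^{O(n/\varepsilon^2)}$ with distortion $1+O(\varepsilon)$. Here we bound only the number of nonzero coefficients in each equation, and not their size.

*Proof.* Lemma 3.1 restricts the input to a subspace. To keep the encoder defined on all of $\mathbb R^n$, we instead store the atypical part of the computation. We use the triangular factorization behind the non-rigidity proof in [Alm21]. For $N=2^D$,

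$$\sqrt N\,H_N=L\begin{pmatrix}1&0\\0&-2\end{pmatrix}^{\otimes D}L^\top,\qquad L:=\begin{pmatrix}1&0\\1&1\end{pmatrix}^{\otimes D}.$$

Index coordinates by $a\in\{0,1\}^D$. The product $Lv=u_D$ is computed in $O(ND)$ operations by setting $u_0=v$ and

$$u_i(a)=\begin{cases}u_{i-1}(a)&\text{if }a_i=0,\\u_{i-1}(a)+u_{i-1}(a-e_i)&\text{if }a_i=1.\end{cases}$$

Let $t:=\sqrt{D\ln(2D)/2}$, and call $a$ *typical* if its Hamming weight is within $t$ of $D/2$. By Hoeffding's inequality, at most $N/D$ strings are atypical. Call $u_i(a)$ *stored* if $i\in\{0,D\}$ or $a$ is atypical. At most $2N$ values with $i\ge1$ are stored.

Take a stored value with $i\ge1$ and expand it by the recurrence, stopping each branch at the next stored value. A branch is determined by the set of steps at which it clears a bit. Its interior values all have typical strings, so it clears at most $2t+2$ bits. The value is therefore a sum of at most

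$$(D+1)^{2t+2}=\exp\big(O(\sqrt D\ln^{3/2}(2D))\big)$$

earlier stored values. The same holds for $L^\top$, after exchanging the roles of $0$ and $1$.

Let $\omega(x)$ list the coordinates of $x$, followed by the stored values with $i\ge1$ from the two passes that compute $H_NJx$. It has at most $n+4N$ entries, and these include a fixed multiple of $H_NJx$. Define

$$Fx:=(F_0x,\ \theta\,\omega(x)),$$

where $\theta>0$ is small enough that $\theta\|\omega(x)\|_\infty\le1$ on the unit ball.

Each stored value has one equation expressing it through earlier entries of $\omega(x)$. Each coordinate of $F_0x$ has one equation, given by a row of $A$. These equations determine all coordinates from the $n$ coordinates $\theta x$, so their solution space is exactly the image of $F$. They have the stated sparsity because $D=O(\log n)$.

The appended coordinates form an $O(\varepsilon)$ fraction of the output. At each of them, the value of $f$ differs from the expectation in (5) by at most twice the Lipschitz constant. So (5) persists. The additional running time is $O(N\log N)$. $\square$

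## A Lower bounds

Both parts of Theorem 1.3 follow from one observation: a sparse matrix whose kernel has small distortion must have many small nonzero singular values.

**Lemma A.1.** *Let $W\ne0$ have $n$ columns and at most $s$ nonzero entries in each row and column. Suppose that $\dim\ker W\ge\rho n$ and $\Delta(\ker W)\le\Delta$. Let $\kappa\ge1$, and put $\theta:=\rho/(8\Delta^2)$ and $t:=\lceil\kappa^2\ln(1/\theta)\rceil$. If at most $\theta n$ singular values of $W$ lie in $(0,\|W\|/\kappa)$, then*

$$(s^2+1)^t\ge\frac n{4\Delta^2}.$$

*Proof.* Let $P$ be the orthogonal projection onto $\ker W$, and let $Q:=(I-W^\top W/\|W\|^2)^t$. Diagonalizing $W^\top W$ gives

$$\|Q-P\|_F^2\le\theta n+ne^{-2t/\kappa^2}\le2\theta n\le\frac{\|P\|_F^2}{4\Delta^2}.$$

So there is an index $i$ for which $x:=Pe_i$ is nonzero and $\|Qe_i-x\|_2\le\|x\|_2/(2\Delta)$.

The support $A$ of $Qe_i$ has size at most $(s^2+1)^t$. Splitting $x$ into its parts on $A$ and off $A$, we obtain

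$$\frac{\sqrt n}\Delta\|x\|_2\le\|x\|_1\le\sqrt{|A|}\,\|x\|_2+\frac{\sqrt n}{2\Delta}\|x\|_2.$$

Hence $|A|\ge n/(4\Delta^2)$. $\square$

*Proof (of Theorem 1.3).* If $W=0$, then $\Delta\ge\sqrt n$ and both parts are trivial. Otherwise, the second part is immediate from Lemma A.1.

For the first part, keep only a basis of the rows of $W$. The absolute values of the remaining entries sum to at most $sn$. So at most $\rho n/2$ columns have $\ell_1$ norm greater than $s':=2s/\rho$. Replace each such column $i$ by zero and add the equation $x_i=0$. The resulting integer matrix $W'$ is nonzero and has weight at most $s'$. Its kernel is contained in $\ker W$ and has dimension at least $\rho n/2$.

We count small singular values by the determinant argument of Lück [Lüc94]. Put $\theta:=\rho/(16\Delta^2)$, and suppose that $u$ singular values of $W'$ lie in $(0,(s')^{-1/\theta})$. Up to sign, the product of the nonzero eigenvalues of $W'^\top W'$ is a coefficient of its characteristic polynomial. It is therefore a positive integer. All singular values of $W'$ are at most $s'$, so

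$$1\le(s')^{\,n-u/\theta}.$$

Since $s'\ge2$, this gives $u\le\theta n$.

Lemma A.1 now applies to $W'$, with $\rho/2$ in place of $\rho$ and with $\kappa:=(s')^{1+1/\theta}$. It yields

$$\ln n\le\ln(4\Delta^2)+\big\lceil(s')^{2+2/\theta}\ln(1/\theta)\big\rceil\ln\big((s')^2+1\big)\le(s')^{O(1/\theta)},$$

which is the claimed bound. $\square$
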